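# On the dead zone of limit cycle tracking finite-control-set MPC with an application to lightly damped power amplifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the low losses of switched power amplifiers, this paper asks how much of an initial error limit cycle tracking finite-control-set model predictive control (FCS-MPC) removes by feedback. We consider stable plants with damping of order $\zeta$ that lie within $O(\zeta)$ of a controllable lossless plant. We assume no state constraints, a terminal weight of order $1/\zeta$, and a nonresonant cycle in which every switch toggles. The controller has a dead zone in which it only replays the cycle. Suppose that the lossless plant has root-of-unity eigenvalues, $n_q$ of them of order $q$, and let $\theta=\max_q n_q/\varphi(q)$, where $\varphi$ is Euler's totient. For a single input, or commensurate inputs, we prove that the dead zone at horizon $N$ has radius of order $N^{-(1-\theta)/\theta}+\zeta^{(1-\theta)/(2-\theta)}$. The best worst-case tracking cost of any switching controller has order $\zeta^{-\theta/(2-\theta)}$, and FCS-MPC attains this order with a long enough horizon. Without root-of-unity eigenvalues, a subpolynomial horizon gives a subpolynomial cost. The results are applied to an industrial amplifier topology.

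## I. INTRODUCTION

FCS-MPC selects the switch positions of a power converter directly, without a modulator. Since the inputs are discrete, its stability is usually understood as convergence to a neighborhood of the reference [1]. A sharper description is obtained by choosing a periodic steady state in advance, as proposed for switched affine systems in [2]. In [3], Xu, Damsma and Lazar introduced an FCS-MPC cost that tracks such a limit cycle, and proved convergence for Schur stable plants and every prediction horizon. In [4], the design was extended to switched affine systems, with recursive feasibility and asymptotic stability guarantees.

A Schur stable plant, however, also converges to the limit cycle when the periodic input is replayed in open loop. The convergence theorems therefore do not measure what feedback contributes. The simulations in [3] show that this matters. They report ripples of 29.2, 6.9 and 4.2 mA for horizons 4, 6 and 8, although the predicted limit has a ripple of 2.6 mA in each case. The slowest mode of that amplifier loses about two millionths of its amplitude per sample. Any error left in it by the controller persists for a very long time.

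In this paper we determine the size of the error that is left, as a function of the horizon $N$ and the damping $\zeta$. The plant is a small dissipative perturbation of a controllable lossless one, and the cycle and terminal weight satisfy Assumptions 1 and 2 below. The answer depends on the arithmetic of the sampled lossless eigenvalues. If some of them are roots of unity, we obtain matching upper and lower bounds. They match up to constants for commensurate inputs, and up to arbitrarily small powers of $\zeta$ for almost every input matrix. If none is a root of unity, a horizon $\zeta^{-o(1)}$ gives a cost $\zeta^{-o(1)}$, whereas the open-loop cost has order $1/\zeta$. To our knowledge, these are the first sharp bounds of this kind for FCS-MPC.

The closest results in control concern whether reachable sets of quantized systems are dense or discrete [5], [6]. Here we also need the quadratic cost of reaching a given accuracy, and the point at which a receding horizon controller declines to pay it. Several tools are borrowed. The norm bound for sums of roots of unity [7] and the transference and metric arguments of Diophantine approximation [8] are classical. Refinement scale by scale is the idea behind the Solovay–Kitaev theorem [9]. Drogin and Hernández [10, Proposition 1.5] used the polynomials $(z^q-1)^k$ to show that, at a Diophantine point of the unit circle, polynomial values of word length $T$ are dense down to scale $\exp(-c\log^2T)$. For Diophantine frequencies we use polynomials of Bloch–Pólya type [11] instead, and reach scale $\exp(-T^c)$.

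## II. PRELIMINARIES

The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\varphi$ is Euler's totient function. Positive constants $c,C$ may change from line to line. They depend only on the fixed data $A_0,B_0,\bar u,Q,R,\beta$ introduced below, and on $\varepsilon$ where it occurs. We write $a\asymp b$ if $cb\le a\le Cb$. The damping $\zeta>0$ is always smaller than a constant of this kind.

### A. Limit cycle tracking FCS-MPC

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\{0,1\}^m,$$
with $A$ Schur stable and no state constraints. Fix a $p$-periodic input $\bar u$, and let $\bar x$ be its periodic response. The errors $e=x-\bar x$ and $d=u-\bar u$ satisfy
$$e(k+1)=Ae(k)+Bd(k),\qquad d_j(k)\in\{0,\sigma_j(k)\},\tag{1}$$
where $\sigma_j=1-2\bar u_j$. We call a nonzero entry of $d$ a *flip*. Its sign is dictated by the cycle, and $|d(k)|^2$ counts the flips at time $k$.

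At each time, the controller of [3] minimizes
$$J=e_N^\top Pe_N+\sum_{i=0}^{N-1}\big(e_i^\top Qe_i+d_i^\top Rd_i\big)\tag{2}$$
over the predictions allowed by (1), and applies the first input. Ties are broken by any fixed rule. The weights satisfy $Q,R\succ0$ and
$$S:=P-A^\top PA\succeq Q.\tag{3}$$
Shifting an optimal sequence and appending $d=0$ shows that the optimal value $J^*$ decreases by at least the stage cost [3]. Hence, in closed loop,
$$\sum_{k\ge0}\big(e(k)^\top Qe(k)+d(k)^\top Rd(k)\big)\le J^*(e(0)).\tag{4}$$

### B. Problem formulation

**Assumption 1.** The matrix $A_0$ is orthogonal, the pair $(A_0,B_0)$ is controllable, and
$$\|A\|\le1-\zeta,\qquad \|A-A_0\|+\|B-B_0\|\le\beta\zeta,\qquad \|P\|\le\beta/\zeta.$$

This describes a passive circuit with small resistances, in energy coordinates. Indeed, suppose $A=\exp(T_s(\Omega-\epsilon D))$ with $\Omega$ skew-symmetric, $D\succeq0$ and $(\Omega,D)$ observable. Then $I-A^\top A$ equals $2\epsilon$ times a positive definite Gramian, up to $O(\epsilon^2)$, so we can take $\zeta$ proportional to $\epsilon$. The bound on $P$ is the smallest order compatible with (3). It holds for a suitable $\beta$ whenever $S$ is kept fixed.

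**Assumption 2.** No component of $\bar u$ is constant. Moreover, $\sum_{i=0}^{p-1}\lambda^{-i}\bar u(i)=0$ for every eigenvalue $\lambda\ne1$ of $A_0$ with $\lambda^p=1$.

The second condition says that the cycle has no harmonic at a resonance.

Define the *tracking cost* of a trajectory as $\sum_{k\ge0}(|e(k)|^2+|d(k)|^2)$. The *dead zone* is the set of initial errors with $|e(0)|\le1$ from which the closed loop never flips. We study three quantities:

- $\rho_N$, the *radius* of the dead zone, i.e., the supremum of $|e(0)|$ over it;
- $W_N$, the supremum over $|e(0)|\le1$ of the closed-loop tracking cost;
- $W_*$, the supremum over $|e(0)|\le1$ of the infimum of the tracking cost over all inputs allowed by (1).

Thus $W_*$ is a lower bound for every switching controller. Since $(1-\beta\zeta)|e|\le|Ae|\le(1-\zeta)|e|$, the free response and (4) give
$$1\le W_*\le W_N\le C/\zeta,\qquad \rho_N^2\le2\beta\zeta W_N.\tag{5}$$

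The first problem is to find the order of $\rho_N$ and $W_N$, uniformly in $N$ and $\zeta$. The second is to find the order of $W_*$, and the horizon at which FCS-MPC attains it. With unrestricted real inputs, $W_*$ would stay bounded as $\zeta\to0$, by controllability.

## III. MAIN RESULTS

### A. Lower bounds from the switching resolution

Let $E\neq\{0\}$ be the real spectral subspace of $A_0$ belonging to a conjugation-closed set of eigenvalues. Let $\Pi$ be its orthogonal projector and $\Pi^\perp=I-\Pi$. Consider the nonzero vectors of the form
$$\sum_{0\le i<N}A_0^{-i}\Pi B_0d_i,\qquad d_i\in\{0,\pm1\}^m,\quad \sum_i|d_i|^2\le K.$$
The *resolution* $\delta_E(K,N)$ is the smaller of $1$ and the infimum of their norms. We allow $K=\infty$ or $N=\infty$. The resolution is nonincreasing in both arguments, and $\delta_E(\infty,N)=\delta_E(mN,N)>0$ for finite $N$.

Damping creates additional, much smaller corrections, because flips that cancel in the lossless plant no longer cancel exactly. The next lemma shows that these do not pay for themselves.

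**Lemma III.1.** Under Assumption 1 there are constants $c_1\le1$ and $C_1$ with the following property. If
$$0<r\le c_1\,\delta_E(C_1r^2/\zeta,N),$$
then every $e(0)\in E$ with $|e(0)|\le r$ lies in the dead zone.

*Proof.* The Riesz projector of $A$ for the eigenvalues near those of $A_0|_E$ commutes with $A$ and is within $C\zeta$ of $\Pi$. Therefore $\|\Pi^\perp A^k\Pi\|\le C\zeta$ for all $k\geq0$. Suppose that no flip has occurred before time $k$. The predicted free response $a_i=A^{k+i}e(0)$ satisfies
$$|a_i|\le(1-\zeta)^ir,\qquad|\Pi^\perp a_i|\le C\zeta r.\tag{6}$$

Assume that a predicted sequence $d\ne0$ has $J(d)\le J(0)$. Since $J(0)\le a_0^\top Pa_0$, its number of flips $K$ is at most $C_1r^2/\zeta$, where $C_1=\beta/\lambda_{\min}(R)$. Extend $d$ by zero, and let $v_0=0$ and $v_{i+1}=Av_i+Bd_i$. Put $Q_i=Q$ for $i<N$ and $Q_i=S$ for $i\ge N$. Expanding $P=\sum_{t\ge0}(A^\top)^tSA^t$ in (2) gives
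$$J(d)-J(0)\ge cH-2|G|,\qquad H=K+\sum_{i\ge0}|v_i|^2,\quad G=\sum_{i\ge0}a_i^\top Q_iv_i.\tag{7}$$

To bound $G$, define $P_i=\sum_{t\ge0}(A^\top)^tQ_{i+t}A^t$. Then $0\preceq P_i\preceq P$ and $P_i=Q_i+A^\top P_{i+1}A$. Also
$$\|P_{i+1}-P_i\|\le\|S\|\le\operatorname{tr}S=\operatorname{tr}\big(P(I-AA^\top)\big)\le C.$$
It follows that $\|P_i-A_0^\top P_iA_0\|\le C$. The map $X\mapsto X-A_0^\top XA_0$ is injective on linear maps $E\to E^\perp$, because the spectra on these subspaces are disjoint. Hence $\|\Pi^\perp P_i\Pi\|\le C$.

The vectors $\psi_i=P_ia_i$ satisfy $\psi_i-A^\top\psi_{i+1}=Q_ia_i$. With (6), we obtain
$$|\psi_i|\le\frac{Cr}{\zeta}(1-\zeta)^i,\qquad|\Pi^\perp\psi_i|\le Cr,\qquad|\psi_i-A_0^\top\psi_{i+1}|\le Cr(1-\zeta)^i.\tag{8}$$
Introduce the lossless response $w_0=0$, $w_{i+1}=A_0w_i+\Pi B_0d_i$. Summing by parts twice and using (8) yields
$$\begin{aligned}
G&=\sum_i\psi_{i+1}^\top Bd_i=\sum_i\psi_{i+1}^\top\Pi B_0d_i+O(rK)\\
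&=\sum_i(\psi_i-A_0^\top\psi_{i+1})^\top w_i+O(rK).
\end{aligned}\tag{9}$$

Comparing the recursions for $w_i$ and $\Pi v_i$ gives
$$|w_i|\le|v_i|+\beta\zeta\sum_{t<i}(|v_t|+|d_t|)\le|v_i|+\beta\zeta\sqrt{2iH}.$$
Since $\sum_i i\zeta^2(1-\zeta)^i\le1$, we have $\sum_i(1-\zeta)^i|w_i|^2\le CH$.

Let $\delta=\delta_E(C_1r^2/\zeta,N)$. Each $w_i$ is zero or has norm at least $\delta$, so $|w_i|\le|w_i|^2/\delta$. Thus (8) and (9) give $|G|\le CrH/\delta\le Cc_1H$. For small $c_1$, (7) contradicts $J(d)\le J(0)$. Hence zero is the unique minimizer at time $k$, and induction on $k$ completes the proof. ∎

The resolution also limits every other controller, even if the plant is detuned by more than its damping.

**Lemma III.2.** Suppose that $\delta_E(K,\infty)\ge c_0K^{-\kappa}$ for all $K\ge1$, where $c_0>0$ and $\kappa\ge0$. For any pair $(A,B)$ with $\Delta:=\|A-A_0\|+\|B-B_0\|>0$,
$$W_*\ge\big(c_0^2/(24\Delta)\big)^{1/(1+2\kappa)}.$$

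*Proof.* We may assume $W_*<\infty$. Take $K>W_*$, and choose $e(0)\in E$ of norm $r=c_0K^{-\kappa}/2$. Some input has tracking cost at most $K$, and hence at most $K$ flips. Let $z(0)=e(0)$ and $z(k+1)=A_0z(k)+\Pi B_0d(k)$. The forced part of $z(k)$ is zero or has norm at least $2r$, so $|z(k)|\ge r$ for all $k$.

On the other hand, $|z(k)-\Pi e(k)|\le\Delta\sqrt{2kK}$. Thus $|e(k)|\ge r/2$ for $0\le k\le r^2/(8K\Delta^2)$, and $K\ge r^4/(32K\Delta^2)$. Substitute the value of $r$ and let $K\downarrow W_*$. ∎

### B. Resolution at roots of unity

Let $E_q$ be the spectral subspace of $A_0$ for the primitive $q$-th roots of unity, with projector $\Pi_q$ and dimension $n_q$. Only orders with $n_q>0$ are considered. Denote the columns of $B_0$ by $b_1,\dots,b_m$.

The inputs are *commensurate* if, for each $q$, the vectors $\Pi_qb_j$ are rational multiples of one vector. This always holds for $m=1$. In this case put $\mu=1$, and let $g_1$ generate the cyclic group generated by the $\Pi_qb_j$. Otherwise put $\mu=m$ and $g_j=\Pi_qb_j$.

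Let $\ell_q=\mu\varphi(q)$. Identify $f\in\mathbb R^{\ell_q}$ with a $\mu$-tuple of polynomials of degree less than $\varphi(q)$, and set
$$\mathcal L_qf=\sum_{j=1}^{\mu}f_j(A_0)g_j.$$
The $q$-th cyclotomic polynomial annihilates $A_0|_{E_q}$. Hence $\mathcal L_q\mathbb Z^{\ell_q}$ is the group generated by the vectors $A_0^k\Pi_qb_j$, and $\mathcal L_q$ maps onto $E_q$ by controllability. Define
$$\kappa_q=\frac{\ell_q-n_q}{n_q},\qquad\theta=\max_q\frac{n_q}{\mu\varphi(q)}\in(0,1],\qquad\kappa=\min_q\kappa_q=\frac{1-\theta}{\theta}.\tag{10}$$

Consider the inequalities
$$|\mathcal L_qf|\ge c|f|^{-\kappa_q-\varepsilon}\qquad\text{for all $q$ and all } f\in\mathbb Z^{\ell_q}\setminus\{0\}.\tag{11}$$
We call the inputs *regular* if (11) holds with $\varepsilon=0$, and *almost regular* if it holds for every $\varepsilon>0$. There are only finitely many vectors $A_0^k\Pi_qb_j$, so (11) implies
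$$\delta_{E_q}(K,\infty)\ge cK^{-\kappa_q-\varepsilon},\qquad K\ge1.\tag{12}$$

**Lemma III.3.** Commensurate inputs are regular. For fixed $A_0$, the inputs are almost regular for Lebesgue almost every $B_0$ that makes $(A_0,B_0)$ controllable.

*Proof.* Products below run over all primitive $q$-th roots $\lambda$. A nonzero integer polynomial $f$ of degree less than $\varphi(q)$ satisfies
$$\prod_\lambda|f(\lambda)|\ge1,\tag{13}$$
since the product is the absolute norm of a nonzero algebraic integer.

If $\mu=1$, then $g_1$ is a cyclic vector of $A_0|_{E_q}$. Thus $n_q$ of the factors in (13) are at most $C|\mathcal L_qf|$, and the others are at most $C|f|$. This proves (11) with $\varepsilon=0$.

For $m\ge2$, commensurate inputs form a null set, so let $\mu=m$ and draw $B_0$ uniformly from a ball. Let $\nu_\lambda\le m$ be the multiplicity of $\lambda$ in $A_0$, possibly zero. In modal coordinates, $\mathcal L_qf$ has components $B_\lambda f(\lambda)$. The $\nu_\lambda\times m$ blocks $B_\lambda$ are independent linear coordinates of $B_0$, subject only to conjugation symmetry. Therefore
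$$\Pr\big(|\mathcal L_qf|\le\delta\big)\le C\prod_\lambda\Big(\frac{\delta}{\max\{\delta,|f(\lambda)|\}}\Big)^{\nu_\lambda}.\tag{14}$$

Take $H\ge2$ and $\delta=H^{-\kappa_q-\varepsilon}$. Sort the nonzero integer vectors with $|f|\le H$ into $O(\log^{\varphi(q)}H)$ classes, by rounding each $\max\{\delta,|f(\lambda)|\}$ up to a power of two $H_\lambda\le CH$. By (13), a nonempty class has $V:=\prod_\lambda H_\lambda\ge1$.

Each component of $f$ takes at most $CV$ values in such a class. This is clear for $q\le2$. For $q\ge3$, cut the disc of radius $H_\lambda$, for one $\lambda$, into $O(V)$ pieces of diameter $cH_\lambda V^{-1/2}$. If two distinct polynomials had their values in the same piece, their difference would violate (13).

A class thus has at most $CV^m$ members. By (14), the probability that one of them has $|\mathcal L_qf|\le\delta$ is at most
$$C\prod_\lambda H_\lambda^{m-\nu_\lambda}\delta^{\nu_\lambda}\le CH^{\ell_q-n_q}\delta^{n_q}=CH^{-\varepsilon n_q}.$$
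Sum over the classes and over $H=2,4,8,\dots$, and apply the Borel–Cantelli lemma. Taking countably many balls and values of $\varepsilon$ gives the claim. ∎

**Lemma III.4.** Let the inputs be almost regular and $\varepsilon>0$. For every $H\ge1$ and every $y$ in a fixed bounded subset of $E_q$, there is $f\in\mathbb Z^{\ell_q}$ with
$$|f|\le CH,\qquad|\mathcal L_qf-y|\le CH^{-\kappa_q+\varepsilon}.$$
For regular inputs this also holds with $\varepsilon=0$.

*Proof.* The symmetric convex body $\mathcal B=\{f:|f|\le H,\ |\mathcal L_qf|\le H^{-\kappa_q}\}$ has volume at least $cH^{\ell_q-n_q-\kappa_qn_q}=c$. By (11), its first minimum with respect to $\mathbb Z^{\ell_q}$ is at least $cH^{-\varepsilon}$. Minkowski's second theorem [8] bounds the product of the successive minima by $2^{\ell_q}/\operatorname{vol}\mathcal B$. Hence $CH^{\ell_q\varepsilon}\mathcal B$ contains $\ell_q$ independent integer vectors.

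Expand a bounded real preimage of $y$ in these vectors and round the coefficients. This gives $|f|\le CH^{1+\ell_q\varepsilon}$ and $|\mathcal L_qf-y|\le CH^{-\kappa_q+\ell_q\varepsilon}$. Renaming $H$ and $\varepsilon$ finishes the proof. ∎

### C. Steering of the lossless plant

Let $E_c=\bigoplus_qE_q$, with projector $\Pi_c$, and let $F=E_c^\perp$. If one of these spaces is trivial, the steps concerning it are omitted. Choose a common multiple $M$ of $p$ and the orders $q$, and put $U=A_0^{-M}|_F$.

No eigenvalue of $U$ is a root of unity. Evaluation at one eigenvalue from each distinct conjugate pair identifies the algebra $\mathcal A=\mathbb R[U]$ with $\mathbb C^s$, under the maximum norm. A *pattern of span $T$* is a sum of distinct powers $U^t$ with $0\le t<T$. Its *size* is the number of terms.

We call $A_0$ *Diophantine* if its distinct eigenvalues are $e^{\pm\mathrm i\omega_1},\dots,e^{\pm\mathrm i\omega_s}$ and
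$$\operatorname{dist}(k^\top\omega,2\pi\mathbb Z)\ge c|k|^{-C}\qquad\text{for all }k\in\mathbb Z^s\setminus\{0\}.$$
This holds for almost every $\omega$, and it implies $E_c=\{0\}$.

**Lemma III.5.** The following hold uniformly for $X\in\mathcal A$ with $\|X\|\le1$.

1. There is an integer $h$ such that, for each $\eta>0$, there is an integer $\tau$ with this property: from any $h$ windows of $\tau$ consecutive integers one can choose $t_1,\dots,t_h$, one per window, with $\|X-\sum_iU^{t_i}\|\le\eta^2$.
2. For $\varepsilon>0$ and $0<r<1$, $X$ is within $r$ of a pattern of span at most $Cr^{-\varepsilon}$ whose size does not depend on $X$.
3. If $A_0$ is Diophantine and $0<r<1$, then $X$ is within $r$ of a pattern of span at most $C\log^C(2/r)$.

*Proof.* 1) The closure $\mathbb G$ of the powers of $U$ is a compact abelian Lie group in $\mathcal A$. Each coordinate has infinite image on $\mathbb G$, so the Lie algebra of $\mathbb G$ contains an element $Z$ with no zero coordinate. Choose a real basis $G_1,\dots,G_{2s}$ of $\mathcal A$ in $\mathbb G$. The map $(t_i)\mapsto\sum_ie^{t_iZ}G_i$ has invertible derivative at zero. Hence the sums of $2s$ elements of $\mathbb G$ contain a ball, with center $X_0$ and radius $r_0$, say.

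The sums of $2sk$ elements then contain the ball with center $\sum_{j<k}U^jX_0$ and radius $kr_0$. These centers are bounded, since $I-U$ is invertible. So for some $h$, the sums of $h$ elements contain the unit ball. Finally, for $\tau$ large, any $\tau$ consecutive powers of $U$ are $\eta^2/h$-dense in $\mathbb G$.

2) Fix $\eta\le1/3$. Let $Y$ be a pattern of span $T$ and size $\nu$, and let $\|X'\|\le1$. Apply part 1 with windows starting at $0,T+\tau,\dots,(h-1)(T+\tau)$, and multiply by $Y$. The result is a pattern of span $h(T+\tau)$ and size $h\nu$, within $\eta^2\|Y\|$ of $X'Y$.

Starting from $Y_0=I$, use this step with $X'=\eta^{k+1}Y_k^{-1}$ to define $Y_{k+1}$. By induction, $\|Y_k-\eta^kI\|\le\eta^k/2$. Indeed, this bound gives $\|X'\|\le2\eta$ and a next error of at most $\frac32\eta^{k+2}\le\eta^{k+1}/2$. The pattern $Y_k$ has size $h^k$ and span at most $Ch^k$.

Now let $Z_0=X$. At step $k$, use $X'=Z_kY_k^{-1}$, and subtract the resulting pattern from $Z_k$ to obtain $Z_{k+1}$. Translate the windows so that the pattern follows those already subtracted. By induction, $\|X'\|\le1$ and $\|Z_{k+1}\|\le\eta^{k+1}/2$. After $k$ steps the total size is $h+\dots+h^k$ and the span is at most $Ch^k$. Choose $\eta$ with $\log h\le\varepsilon\log(1/\eta)$, and stop at the first $k$ with $\eta^k\le r$.

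3) We use the quantitative Kronecker theorem: under the Diophantine condition, any $C\eta^{-C}$ consecutive powers of $U$ are $\eta$-dense in the unit torus of $\mathbb C^s$. It follows from the Erdős–Turán–Koksma inequality [12].

Take a large integer $k\le C\log(2/r)$ with $2^{-k}\le r/2$, and set $D=k^3$. Since $(D^k+1)^k<2^D$, two subsets of $\{0,\dots,D-1\}$ have equal power sums of orders $0,\dots,k-1$. Their difference gives a nonzero polynomial $g$ of degree less than $D$, with coefficients in $\{0,\pm1\}$ and a $k$-fold zero at $1$. By Taylor's formula,
$$|g(e^{\mathrm i\phi})|\le D/k!\le4^{-k}\qquad\text{for }|\phi|\le1/D.$$
By Parseval's identity, the maximum of $|g|$ on the circle is at least $1$.

For $a\in[2^{-k},1]$, let $\phi_a\in[1/D,\pi]$ be the first positive angle with $|g(e^{\mathrm i\phi_a})|=a$. The function $|g(e^{\mathrm i\phi})|^2$ is a polynomial in $\cos\phi$ of degree less than $D$. It is bounded by $a^2$ on $[\cos\phi_a,1]$, an interval of length at least $1/(3D^2)$. Markov's inequality for polynomials bounds its derivative there by $6D^4a^2$. Thus
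$$|g(e^{\mathrm i\phi})|=a(1+O(1/D))\qquad\text{for }\phi\in[\phi_a-D^{-5},\phi_a].$$

Choose $1\le t\le CD^C$ such that one prescribed angle of $U^t$ lies in this interval and the others are within $1/D$ of zero. A further factor $U^{t'}$ adjusts the phase, and $t'$ can be taken in any window of a fixed length. For each of the $2s$ real coordinate vectors $\mathbf e$ of $\mathbb C^s$, we obtain an element $V=U^{t'}g(U^t)$ within $a/(4s)$ of $a\mathbf e$. Construct these elements for all levels $a_j=(3/4)^j\ge2^{-k}$, $j\geq0$, in disjoint time intervals. Their total span is $T\le Ck^C$.

Suppose that all real coordinates of a residual are at most $2a_j$ in modulus. Subtract the elements of level $j$, with the signs of these coordinates. The new coordinates are at most $a_j+a_j/2=2a_{j+1}$ in modulus. Hence the sums $\frac12\sum\pm V$ approximate every point of the unit ball within $r$.

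It remains to remove the signs. Write $V=V^+-V^-$ with disjoint patterns $V^\pm$. Selecting one of $V^\pm$ for each $V$ produces $Y_*+\frac12\sum\pm V$, where $Y_*=\frac12\sum(V^++V^-)$ is independent of the selection and $\|Y_*\|\le T$. Using part 1 with $\eta=1/3$ at most $CT$ times in later windows, find a pattern $Y$ with $\|X-Y_*-Y\|\le1$. Then select the signs to approximate $X-Y_*-Y$. ∎

For the lossless system $z(k+1)=A_0z(k)+B_0d(k)$, with inputs as in (1), define the *effort* up to time $T$ as $\sum_{k<T}(1+|z(k)|^2+|d(k)|^2)$.

**Lemma III.6.** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $0<r<1$. Every $z(0)$ with $|z(0)|\le1$ can be steered into the ball of radius $r$ with effort at most:

1. $Cr^{-1/\kappa-\varepsilon}$, if $E_c\ne\{0\}$, $\theta<1$ and the inputs are almost regular, with $\varepsilon=0$ allowed for regular inputs;
2. $Cr^{-\varepsilon}$, if $E_c=\{0\}$;
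3. $C\log^C(2/r)$, if $A_0$ is Diophantine.

*Proof.* Work with $A_0^{-k}z(k)$, which has the same norm as $z(k)$. A flip of input $j$ at time $tM+i$, with $0\le i<M$, has *type* $\iota=(i,j)$. It adds the vector
$$\sigma_j(i)A_0^{-tM-i-1}b_j=\alpha_\iota+U^t\xi_\iota,\qquad\alpha_\iota\in E_c,\quad\xi_\iota\in F.$$

Let $p_j=\sum_{i<p}\bar u_j(i)$. By Assumption 2, the integers $\gamma_\iota=\sigma_j(i)(p_j-p\bar u_j(i))$ are positive. For every root-of-unity eigenvalue $\lambda$,
$$\sum_{i<M}\lambda^{-i}\big(p_j-p\bar u_j(i)\big)=0.$$
This follows from periodicity if $\lambda^p\ne1$, from the definition of $p_j$ if $\lambda=1$, and from Assumption 2 otherwise. Consequently,
$$\sum_\iota\gamma_\iota\alpha_\iota=0.\tag{15}$$

*Steering in $E_c$.* Let $\Psi_q$ be the product of the cyclotomic polynomials of the orders other than $q$ that occur in $A_0$. The matrix $\Psi_q(A_0)$ is invertible on $E_q$ and zero on the other summands of $E_c$. Thus $\Psi_q(A_0)\mathcal L_q\mathbb Z^{\ell_q}$ lies in the group generated by the $\alpha_\iota$. Apply Lemma III.4, with $\varepsilon<\kappa$, to each $-(\Psi_q(A_0)|_{E_q})^{-1}\Pi_qz(0)$. This gives integers $|k_\iota|\le CH$ with
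$$\Big|\Pi_cz(0)+\sum_\iota k_\iota\alpha_\iota\Big|\le CH^{-\kappa+\varepsilon}.\tag{16}$$
By adding a multiple of (15), we may assume $1\le k_\iota\le CH$.

Perform these flips in $\bar k=\max_\iota k_\iota$ rounds, so that $\lfloor tk_\iota/\bar k\rfloor$ flips of type $\iota$ are completed after round $t$. The $E_c$ component then stays within a bounded distance of the segment joining its initial and final values.

To keep the $F$ component bounded, give each flip its own window of $\tau$ blocks of length $M$, with $\tau$ from Lemma III.5(1) for $\eta=1$. Group successive flips of the same type into batches of $h$. Time each batch so that its sum of powers of $U$ cancels, to within $1$, the sum over the earlier batches of that type. An incomplete last batch is timed arbitrarily. All running sums then have norm at most $h+1$.

This stage lasts $O(H)$ steps with bounded state, so its effort is $O(H)$. Choose $H$ so that the right side of (16) is $r/2$. After renaming $\varepsilon$, this effort satisfies the bound in part 1.

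*Steering in $F$.* The remaining $F$ component $y$ is bounded. By controllability, $-y=\sum_\iota X_\iota\xi_\iota$ with $X_\iota\in\mathcal A$ and $\|X_\iota\|\le C_2$, where $C_2$ is a fixed integer. Split $X_\iota$ into $C_2\gamma_\iota$ equal terms. Using Lemma III.5(2) with exponent $\varepsilon'$, realize each term within $cr$ by flips of type $\iota$, in successive time intervals. To start a pattern at block $t_0$, apply the lemma to $U^{-t_0}$ times the target.

For small $c$, the final $F$ component has norm at most $r/2$. All these patterns have the same size, so by (15) the net change in $E_c$ is exactly zero. The stage lasts $T'\le Cr^{-\varepsilon'}$ steps with state $O(T')$, so its effort is $O(T'^3)$. Taking $3\varepsilon'=1/\kappa$ proves part 1, and taking $3\varepsilon'=\varepsilon$ proves part 2. In part 3 we have $E_c=\{0\}$, so equal sizes are unnecessary and Lemma III.5(3) can be used instead. ∎

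### D. Performance analysis

We first transfer the steering bounds to the damped closed loop.

**Lemma III.7.** Let Assumption 1 hold. If every $z(0)$ in the unit ball can be steered into the ball of radius $r$ with effort at most $K\le N$, then $W_N\le C(K+r^2/\zeta)$.

*Proof.* If $\zeta K>1$, use (5). Otherwise apply the steering input, of duration $T\le K$, to (1) with $e(0)=z(0)$, and extend it by zero. For $k\le T$,
$$|e(k)-z(k)|\le\beta\zeta\sum_{i<k}(|z(i)|+|d(i)|)\le\beta\zeta K.$$
By (3), the part of (2) from time $T$ onwards is at most $e(T)^\top Pe(T)$. Therefore
$$J^*(e(0))\le C\big(K+\zeta^2K^3+r^2/\zeta+\zeta K^2\big)\le C(K+r^2/\zeta).$$
Now apply (4). ∎

**Theorem III.8.** Let Assumptions 1 and 2 hold, and suppose that $A_0$ has a root-of-unity eigenvalue. With $\theta$ as in (10), put
$$r_N=N^{-(1-\theta)/\theta}+\zeta^{(1-\theta)/(2-\theta)}.$$
If the inputs are regular, then uniformly in $N\ge1$ and small $\zeta$,
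$$\rho_N\asymp r_N,\qquad W_N\asymp r_N^2/\zeta,\qquad W_*\asymp\zeta^{-\theta/(2-\theta)}.\tag{17}$$
In particular, (17) holds for commensurate inputs with $\theta=\max_qn_q/\varphi(q)$.

If the inputs are almost regular, the upper and lower bounds in (17) hold with extra factors $\zeta^{-\varepsilon}$ and $\zeta^{\varepsilon}$, respectively, for every $\varepsilon>0$. This applies to almost every $B_0$, with $\theta=\max_qn_q/(m\varphi(q))$.

*Proof.* First let the inputs be regular. Put $T=\min\{N,\zeta^{-1/(1+2\kappa)}\}$, so that $r_N\asymp T^{-\kappa}$. Take $E=E_q$ with $\kappa_q=\kappa$, and let $r=c_2T^{-\kappa}$ with $C_1c_2^2\le1$.

If $T=N$, a prediction contains at most $mT$ flips. If $T<N$, then $C_1r^2/\zeta=C_1c_2^2T\le T$. In both cases (12) gives
$$\delta_E(C_1r^2/\zeta,N)\ge cT^{-\kappa},$$
with $c$ independent of $c_2$. For small $c_2$, Lemma III.1 gives $\rho_N\ge c_2T^{-\kappa}$. Then (5) gives $W_N\ge cT^{-2\kappa}/\zeta$. The lower bound for $W_*$ follows from Lemma III.2, since $\Delta\le\beta\zeta$ and $1/(1+2\kappa)=\theta/(2-\theta)$.

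If $\theta=1$, the upper bounds follow from (5). Otherwise Lemma III.6 achieves accuracy $CT^{-\kappa}$ with effort at most $T\le N$; no steering is needed when $CT^{-\kappa}\ge1$. Since $T^{1+2\kappa}\le1/\zeta$, Lemma III.7 yields
$$W_N\le C(T+T^{-2\kappa}/\zeta)\le CT^{-2\kappa}/\zeta.$$
The bound for $\rho_N$ follows from (5). So does the bound for $W_*$, by taking $N$ large.

For almost regular inputs, run the lower-bound argument with $\kappa+\varepsilon$ in place of $\kappa$. If $\theta<1$, run the upper-bound argument with $\kappa-\varepsilon>0$. Since $T\le1/\zeta$ in each case, the bounds change by factors $\zeta^{\pm O(\varepsilon)}$. The two particular cases follow from Lemma III.3. ∎

For regular inputs with $\theta<1$, FCS-MPC is therefore within a constant factor of $W_*$ exactly when $N$ is at least of order $\zeta^{-\theta/(2-\theta)}$. For regular inputs with $\theta=1$, no controller improves the order of the worst-case open-loop cost.

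The remaining plants need no arithmetic condition on their inputs.

**Theorem III.9.** Let Assumptions 1 and 2 hold, and suppose that no eigenvalue of $A_0$ is a root of unity.

1. For every $\varepsilon>0$ and $N\ge C\zeta^{-\varepsilon}$, we have $W_N\le C\zeta^{-\varepsilon}$ and $\rho_N^2\le C\zeta^{1-\varepsilon}$.
2. If $A_0$ is Diophantine and $N\ge C\log^C(1/\zeta)$, then $W_N\le C\log^C(1/\zeta)$ and $\rho_N^2\le C\zeta\log^C(1/\zeta)$.
3. For fixed $N$, both $\rho_N$ and $\zeta W_N$ stay bounded away from zero as $\zeta\to0$. For $m=1$ and almost every frequency vector $\omega$, we have $\rho_N\ge c\,4^{-N^2}$ for all $N$.

*Proof.* For parts 1 and 2, combine Lemmas III.6 and III.7 with $r=\sqrt\zeta$, and use (5).

For part 3, Lemma III.1 with $E=\mathbb R^n$ gives $\rho_N\ge c_1\delta_E(\infty,N)>0$, and (5) bounds $\zeta W_N$. If $m=1$, this resolution is at least $c\min_f|f(e^{\mathrm i\omega_1})|$, over nonzero polynomials of degree less than $N$ with coefficients in $\{0,\pm1\}$. A value below $4^{-N^2}$ places $e^{\mathrm i\omega_1}$ within $4^{-N}$ of one of at most $N3^N$ roots. These exceptional sets have summable measures, so the Borel–Cantelli lemma applies. ∎

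For one input and almost every $\omega$, the shortest horizon giving $W_N\le\zeta^{-1/2}$ thus lies between $c\sqrt{\log(1/\zeta)}$ and $C\log^C(1/\zeta)$. We do not determine the power of the logarithm.

## IV. APPLICATION TO POWER AMPLIFIERS

### A. A single LC output stage

Consider one half bridge driving a lightly damped LC filter. Suppose that the resonance frequency is $a/q$ times the sampling frequency, with $a,q$ coprime and $q\ge3$. Any nonconstant cycle whose period is not a multiple of $q$ satisfies Assumption 2. Here $m=1$ and $n_q=2$, so Theorem III.8 gives
$$W_*\asymp\zeta^{-1/(\varphi(q)-1)}.$$

**Table I. Orders of magnitude for one LC stage**

| Order $q$ | $\theta$ | Dead zone radius $\rho_N$ | Best cost $W_*$ |
|---|---|---|---|
| 3, 4, 6 | $1$ | $1$ | $\zeta^{-1}$ |
| 5, 8, 10, 12 | $1/2$ | $N^{-1}+\zeta^{1/3}$ | $\zeta^{-1/3}$ |
| 7, 9, 14, 18 | $1/3$ | $N^{-2}+\zeta^{2/5}$ | $\zeta^{-1/5}$ |
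| 11, 22 | $1/5$ | $N^{-4}+\zeta^{4/9}$ | $\zeta^{-1/9}$ |

For small enough damping, six samples per resonance period give a larger optimal cost than five, and twelve give a larger cost than eleven. The lower bounds on $W_*$ do not require exact tuning. By Lemma III.2 they persist with $\zeta$ replaced by the distance $\Delta$ to the tuned lossless plant.

### B. The industrial power amplifier

The amplifier in [3] has two LC stages, with $L_f=44\,\mu$H and $C_f=0.4\,\mu$F, and a load with $L_m=20$ mH and $R_m=10\,\Omega$. The bus voltage is $V_{bus}=360$ V and the sampling period is $T_s=2.5\,\mu$s. We scale all resistances by a common factor tending to zero. The dissipated power is positive definite in the three currents, and these currents observe the state. The damping bounds of Assumption 1 therefore hold.

The lossless circuit splits into a controllable common mode, driven by the sum $S_p+S_n$ of the switch positions, and a controllable differential part, driven by $S_p-S_n$. The sampled eigenvalues are $1$, $e^{\pm\mathrm i\omega_1}$ and $e^{\pm\mathrm i\omega_2}$, where
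$$\omega_1=\frac{T_s}{\sqrt{L_fC_f}}\approx0.5959,\qquad\omega_2=\omega_1\sqrt{1+2L_f/L_m}\approx0.5972.$$
They are distinct, so sampling preserves controllability. Both angles are nonzero algebraic numbers, and hence not rational multiples of $\pi$. Thus $E_c=E_1$, and the six-step cycle of [3] satisfies Assumption 2.

The coordinate along $E_1$ is proportional to the flux $\Lambda=L_f(i_{Lp}-i_{Ln})+L_mi_o$, formed from the two stage currents and the output current. The circuit equations give
$$\dot\Lambda=V_{bus}(S_p-S_n)-R_mi_o.$$
Hence $\Pi_1b_2=-\Pi_1b_1$. The inputs are commensurate and $\theta=1$, so
$$\rho_N\asymp1,\qquad W_N\asymp W_*\asymp1/\zeta\qquad\text{uniformly in }N.$$
Physically, a flip changes the DC component of the lossless output current by $V_{bus}T_s/(L_m+2L_f)\approx44.8$ mA. In the lossless circuit, no switching sequence reduces an offset smaller than half of this step.

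Now feed the two stages from bus voltages whose ratio $\chi$ is a quadratic irrational. Then $\Pi_1b_2=-\chi\Pi_1b_1$ and $\mu=2$. Liouville's inequality gives $|f_1-\chi f_2|\ge c/|f|$ for nonzero $f\in\mathbb Z^2$. The inputs are thus regular with $\theta=1/2$. For tracking the limit cycle of the modified circuit, Theorem III.8 gives
$$\rho_N\asymp N^{-1}+\zeta^{1/3},\qquad W_*\asymp\zeta^{-1/3}.$$

These statements concern the limit of small resistances. We have not evaluated the constants, so they do not predict the numerical ripple values of [3].

## V. CONCLUSIONS

This paper quantified the contribution of feedback to limit cycle tracking for lightly damped plants with binary inputs, under Assumptions 1 and 2 and without state constraints. When the lossless plant has root-of-unity eigenvalues and regular inputs, one ratio involving Euler's totient determines the dead zone of FCS-MPC, the best achievable tracking cost and the horizon needed to attain it, all up to constants. The same formulas give the exponents for almost every input matrix. Without such eigenvalues, a subpolynomial horizon gives a subpolynomial cost, and both are polylogarithmic for Diophantine frequencies. For the amplifier topology considered, a quadratic irrational ratio of bus voltages lowers the order of the optimal cost from $\zeta^{-1}$ to $\zeta^{-1/3}$.
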